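# A Short Proof of Backward Stability for One Iteration of Facial Reduction

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** semidefinite programming, facial reduction, Slater constraint qualification, backward stability.

**AMS subject classifications:** 90C22, 90C46, 65K10

**Abstract**

Cheung, Schurr and Wolkowicz proved that one iteration of facial reduction for a semidefinite program, SDP, is backward stable. The reduced problem computed from an approximate, truncated exposing matrix is the exact reduction of a nearby SDP. Their theorem assumes a feasible problem with linearly independent constraint matrices, an exactly determined subspace intersection, and a separation condition on the remaining constraint matrices.

We give a short, self-contained proof under the same hypotheses and with the same constants. A product of two Löwner inequalities replaces their sequence of nonconvex minimization problems, and the triangle inequality replaces their eigenvalue analysis of Gram matrices. The proof also removes a factor from the error bound and shows exactly when the separation condition can be dispensed with.

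## 1 Introduction

Our purpose is to simplify the proof of the main result of Cheung, Schurr and Wolkowicz [2, Theorem 4.9]. It concerns the SDP

$$
\text{(P)}\qquad \sup_y\{b^Ty:\ \mathcal A^*y\preceq C\},\qquad \mathcal A^*y=\sum_{i=1}^m y_iA_i,
$$

with data $A_1,\dots,A_m,C\in\mathbb S^n$ and $b\in\mathbb R^m$. When (P) is feasible but not strictly feasible, the *facial reduction* process of Borwein and Wolkowicz [1] confines the slacks $C-\mathcal A^*y$ to a proper face of $\mathbb S^n_+$ and so produces a smaller problem; see the survey [5]. In practice the matrix that exposes the face is known only approximately, and its small eigenvalues are rounded to zero. Under the hypotheses recalled in Theorem 3.2 below, the result of [2] says that one such iteration is an exact iteration for nearby data. It has recently been used to justify one-step preprocessing by Hu and Xu [6], who describe the corresponding question for later iterations as open.

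The proof in [2], which is the simplest one we know of, has two parts.

1. *The feasible slacks are close to the computed face* [2, Theorem 3.15, Proposition 3.16, Lemma 4.3]. The smallest possible cosine between a slack and the face is bounded by passing through a sequence of nonconvex minimization problems. We estimate the distance directly, by multiplying two Löwner inequalities; see (3.2).
2. *Perturbing the data does not enlarge a certain subspace intersection* [2, Lemmas 4.5–4.7]. This is turned into a linear system whose matrix is a difference of two Gram matrices, and the extreme eigenvalues of the two are compared. We observe that the perturbation has rank one and apply the triangle inequality; see (3.10).

The nearby problem is the one constructed in [2]. We also retain three elementary steps from that paper: the Cauchy–Schwarz estimates (3.1) and (3.9), and the comparison of the least squares residual with a feasible slack. All are proved below, and we invoke no result beyond basic linear algebra.

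Square-root estimates for the distance to a face are well known, and we do not claim the principle behind (3.2) as new. They appear in the error bounds of Sturm [9] and the facial residual functions of Lourenço [7], with explicit constants in [8, Proposition 3.10]. The closest versions are those of Ding et al. [4, Lemma 4.3] and Ding and Udell [3, Lemma 3]; the latter has our square-root term together with an additional linear term. Winter's gentle measurement lemma [10] is a trace norm relative.

### 1.1 Outline

Notation is fixed in Section 1.2, and the iteration is described in Section 2. The whole proof is contained in Sections 3.1 and 3.2. Section 3.3 examines the hypotheses, and Section 4 gives an instance on which the improved bound is asymptotically attained. We conclude in Section 5.

### 1.2 Preliminary definitions

We use the trace inner product, the Frobenius norm for matrices, and the Euclidean norm for vectors. The range of a linear map is written $\mathcal R(\cdot)$. Let

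$$
\mathcal A(X):=(\langle A_i,X\rangle)_{i=1}^m,\qquad
\mathcal A_C(X):=\begin{pmatrix}\mathcal A(X)\\ \langle C,X\rangle\end{pmatrix}.
$$

For an onto linear map $\mathcal B$, put $\sigma_{\min}(\mathcal B):=\min_{\|u\|=1}\|\mathcal B^*u\|>0$. A *feasible slack* is a matrix $Z=C-\mathcal A^*y\succeq0$. As in [2], the following is in force throughout.

**Assumption 1.1.** *Problem (P) is feasible, and $\mathcal A$ is onto.*

The feasible slacks then form a nonempty closed set. We let $\rho$ denote the smallest norm of a feasible slack.

## 2 Facial Reduction

### 2.1 The auxiliary problem

In [2], an exposing matrix is sought by solving

$$
\text{(AP)}\qquad \min_{\delta,D}\{\delta:\ \|\mathcal A_C(D)\|\le\delta,\ \operatorname{trace}D=\sqrt n,\ D\succeq0\}.
$$

Below, $(\delta^*,D^*)$ may be any feasible point of (AP), so optimal and approximately optimal solutions are both covered. Note that

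$$
\|D^*\|\ge1, \tag{2.1}
$$

since $\sqrt n=\langle I,D^*\rangle\le\sqrt n\,\|D^*\|$. Define

$$
\mathcal B:=\begin{cases}\mathcal A&\text{if }C\in\mathcal R(\mathcal A^*),\\ \mathcal A_C&\text{otherwise,}\end{cases}
\qquad\qquad
\alpha:=\frac{\delta^*}{\sigma_{\min}(\mathcal B)}.
$$

In both cases $\mathcal B$ is onto, $\|\mathcal B(D^*)\|\le\delta^*$, and $\mathcal R(\mathcal B^*)$ contains every slack. The number $\alpha$ is the $\alpha(\mathcal A,C)$ of [2, (3.13)].

### 2.2 One iteration

We restate the branch of [2, Algorithm 4.1] that returns a reduced problem.

**Algorithm 2.1: One iteration, with input $(\mathcal A,b,C)$**

1. Compute $(\delta^*,D^*)$ from (AP).
2. Split the spectral decomposition as $D^*=PD_+P^T+QD_\epsilon Q^T$, where $[P\ \ Q]$ is orthogonal, $Q\in\mathbb R^{n\times\bar n}$, $0<\bar n<n$, $D_+\succ0$ and $D_\epsilon\succeq0$. Set $\mathcal L:=\{QWQ^T:W\in\mathbb S^{\bar n}\}$.
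3. Find a one-one linear map $\mathcal P:\mathbb R^{\bar m}\to\mathbb R^m$ with $\mathcal R(\mathcal A^*\mathcal P)=\mathcal L\cap\mathcal R(\mathcal A^*)$.
4. Let $(y_Q,\bar C)$ be the minimum norm solution of $\min_{y,W}\|C-\mathcal A^*y-QWQ^T\|$.
5. Set $\bar b:=\mathcal P^*b$ and $\bar{\mathcal A}^*:=Q^T(\mathcal A^*\mathcal P(\cdot))Q$. Return $(\bar{\mathcal A},\bar b,\bar C,y_Q,\mathcal P)$.

The iteration is *exact* when $\delta^*=0$ and $D_\epsilon=0$.

The subspace $\mathcal L$ is the span of the computed face. The orthogonal projection onto $\mathcal L^\perp$ is

$$
\Pi X:=X-QQ^TXQQ^T,
$$

and writing $X$ in the basis $[P\ \ Q]$ gives

$$
\|\Pi X\|^2=\|X\|^2-\|Q^TXQ\|^2=\|P^TXP\|^2+2\|P^TXQ\|^2. \tag{2.2}
$$

We abbreviate $\lambda:=\lambda_{\min}(D_+)$.

## 3 Backward Stability

### 3.1 Distance from a feasible slack to the face

**Lemma 3.1.** *Every feasible slack $Z$ satisfies $\|\Pi Z\|\le\sqrt{2\alpha/\lambda}\,\|Z\|$.*

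*Proof.* Write $Z=\mathcal B^*u$. Then

$$
\langle D^*,Z\rangle=\langle\mathcal B(D^*),u\rangle\le\delta^*\|u\|\le\alpha\|Z\|. \tag{3.1}
$$

We have $0\preceq PP^T\preceq D^*/\lambda$ and $0\preceq Z^2\preceq\|Z\|Z$. The inner product of positive semidefinite matrices is monotone in each argument, so (2.2) gives

$$
\|\Pi Z\|^2\le2\|P^TZ\|^2=2\langle PP^T,Z^2\rangle\le\frac{2\|Z\|}{\lambda}\langle D^*,Z\rangle. \tag{3.2}
$$

Now insert (3.1). ∎

### 3.2 The nearby problem

The following is [2, Theorem 4.9]. Conditions (3.3) and (3.4) are (4.13) and (4.15) of that paper.

**Theorem 3.2.** *Let Assumption 1.1 hold, and let Algorithm 2.1 return $(\bar{\mathcal A},\bar b,\bar C,y_Q,\mathcal P)$. Suppose that $\mathcal Pv=\binom v0$, so that*

$$
\mathcal L\cap\mathcal R(\mathcal A^*)=\operatorname{span}(A_1,\dots,A_{\bar m}). \tag{3.3}
$$

*Let $\tau$ be the minimum of $\|\mathcal A^*w\|^2-\|Q^T(\mathcal A^*w)Q\|^2$ over unit vectors $w$ with $w_1=\dots=w_{\bar m}=0$ (with $\tau=+\infty$ if $\bar m=m$). Suppose that the separation condition*

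$$
\tau>\frac{2}{\|D_+\|^2}\Big(\|\mathcal A(D^*)\|^2+\|D_\epsilon\|^2\sum_{i>\bar m}\|A_i\|^2\Big) \tag{3.4}
$$

*holds. Define*

$$
\tilde A_i:=A_i-\frac{\langle A_i,PD_+P^T\rangle}{\|D_+\|^2}\,PD_+P^T,\qquad
\tilde C:=\tilde{\mathcal A}^*y_Q+Q\bar CQ^T, \tag{3.5}
$$

*where $\tilde{\mathcal A}^*y:=\sum_iy_i\tilde A_i$. Then $(\bar{\mathcal A},\bar b,\bar C)$ is the output of an exact iteration on $(\tilde{\mathcal A},b,\tilde C)$, in the following sense:*

1. *$\tilde{\mathcal A}(PD_+P^T)=0$ and $\langle\tilde C,PD_+P^T\rangle=0$;*
2. *$(y_Q,\bar C)$ minimizes $\|\tilde C-\tilde{\mathcal A}^*y-QWQ^T\|$ over $(y,W)$;*
3. *$\mathcal R(\tilde{\mathcal A}^*\mathcal P)=\mathcal L\cap\mathcal R(\tilde{\mathcal A}^*)$.*

*Furthermore, with $\kappa:=\dfrac{\sqrt2}{\|D_+\|}\Big((\delta^*)^2+\|D_\epsilon\|^2\sum_{i=1}^m\|A_i\|^2\Big)^{1/2}$,*

$$
\sum_{i=1}^m\|A_i-\tilde A_i\|^2\le\kappa^2, \tag{3.6}
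$$

$$
\|C-\tilde C\|\le\kappa\|y_Q\|+\sqrt2\Big[\frac{\|D^*\|}{\lambda}\,\alpha\Big]^{1/2}\rho. \tag{3.7}
$$

*Proof.* Put $E:=PD_+P^T/\|D_+\|$ and $a:=\mathcal A(E)$. Then $E$ is a unit vector in $\mathcal L^\perp$, and

$$
\tilde{\mathcal A}^*y=\mathcal A^*y-(a^Ty)E. \tag{3.8}
$$

Each $\tilde A_i=A_i-a_iE$ is orthogonal to $E$, and hence so is $\tilde C$. This is Item 1. Item 2 holds because the residual at $(y_Q,\bar C)$ is zero.

Since $\|D_+\|\,a_i=\langle A_i,D^*\rangle-\langle A_i,QD_\epsilon Q^T\rangle$, the Cauchy–Schwarz inequality gives

$$
a_i^2\le\frac{2}{\|D_+\|^2}\Big(\langle A_i,D^*\rangle^2+\|D_\epsilon\|^2\|A_i\|^2\Big). \tag{3.9}
$$

Summing over all $i$ gives $\|a\|\le\kappa$, which is (3.6).

For Item 3, note that $A_i\in\mathcal L$ for $i\le\bar m$, so that $\Pi A_i=0$ and $a_i=0$ for these $i$. Summing (3.9) over $i>\bar m$ and using (3.4) therefore gives $\|a\|^2<\tau$. If $y\notin\mathcal R(\mathcal P)$, let $w\ne0$ be obtained from $y$ by setting its first $\bar m$ entries to zero. By (3.8), (2.2) and the triangle inequality,

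$$
\|\Pi\tilde{\mathcal A}^*y\|=\|\Pi\mathcal A^*w-(a^Tw)E\|\ge(\sqrt\tau-\|a\|)\,\|w\|>0. \tag{3.10}
$$

If instead $y\in\mathcal R(\mathcal P)$, then $\tilde{\mathcal A}^*y=\mathcal A^*y\in\mathcal L$. Thus

$$
\tilde{\mathcal A}^*y\in\mathcal L\iff y\in\mathcal R(\mathcal P), \tag{3.11}
$$

and Item 3 follows.

Finally, let $Z=C-\mathcal A^*y$ be a feasible slack of norm $\rho$. In Step 4, the candidate $(y,Q^TZQ)$ has residual $\Pi Z$. Hence the optimal residual $C_{\rm res}:=C-\mathcal A^*y_Q-Q\bar CQ^T$ has norm at most $\|\Pi Z\|$. By (3.8) we have $C-\tilde C=(a^Ty_Q)E+C_{\rm res}$, so Lemma 3.1 yields

$$
\|C-\tilde C\|\le\kappa\|y_Q\|+\sqrt{2\alpha/\lambda}\;\rho. \tag{3.12}
$$

By (2.1), this implies (3.7). ∎

The bound (3.12) improves on (3.7) by omitting the factor $\|D^*\|^{1/2}$.

**Remark 3.3.** Items 1–3 are the definition of an exact output used in [2]. The other details of Algorithm 2.1 are reproduced as well.

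- By Item 1, the multiple of $PD_+P^T$ with trace $\sqrt n$ solves the perturbed (AP) with value zero. It yields the same $P$ and $Q$.
- Since $\tilde{\mathcal A}^*\mathcal P=\mathcal A^*\mathcal P$, Step 5 returns the same $\bar{\mathcal A}$ and $\bar b$.
- The map $\tilde{\mathcal A}$ is onto. Indeed, $\tilde{\mathcal A}^*y=0$ forces $y\in\mathcal R(\mathcal P)$ by (3.11), so $\mathcal A^*y=0$ and $y=0$.
- Each of the equations $\mathcal A^*y+QWQ^T=0$ and $\tilde{\mathcal A}^*y+QWQ^T=0$ forces $y\in\mathcal R(\mathcal P)$, so they have the same solutions. The two least squares problems therefore have the same solution set, and $(y_Q,\bar C)$ has minimum norm for both.

### 3.3 The role of the hypotheses

The separation condition was used only to obtain (3.11). We can say precisely when (3.11) holds.

**Proposition 3.4.** *Assume the hypotheses of Theorem 3.2 except (3.4). Then Items 1 and 2 and the bounds (3.6), (3.7), (3.12) hold. Moreover, the following are equivalent:*

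*(a) Item 3 holds and $\tilde{\mathcal A}$ is onto;*

*(b) $D^*\notin\mathcal L+\mathcal R(\mathcal A^*)$.*

*Proof.* The first assertion was proved above without (3.4).

We saw that (3.11) implies (a). Conversely, assume (a). If $\tilde{\mathcal A}^*y\in\mathcal L$, then $\tilde{\mathcal A}^*y=\tilde{\mathcal A}^*\mathcal Pv$ for some $v$, and so $y=\mathcal Pv$. Thus (a) is equivalent to (3.11).

By (3.8),

$$
\Pi\tilde{\mathcal A}^*y=\Pi\mathcal A^*y-\langle\Pi\mathcal A^*y,E\rangle E,
$$

which vanishes exactly when $\Pi\mathcal A^*y$ is a multiple of $E$. By (3.3), that multiple is zero exactly when $y\in\mathcal R(\mathcal P)$. Hence (3.11) fails if and only if $E\in\mathcal R(\Pi\mathcal A^*)$. Since $\Pi D^*=\|D_+\|E$, this is the negation of (b). ∎

**Remark 3.5.** In [2, Remark 4.2], an inexact intersection in Step 3 is handled by first modifying the data so that (3.3) holds. It can also be absorbed into the proof above.

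Keep $\mathcal Pv=\binom v0$ and (3.4), but drop (3.3), and let $\eta^2:=\sum_{i\le\bar m}\|\Pi A_i\|^2$. In (3.5), redefine $\tilde A_i:=A_i-\Pi A_i\in\mathcal L$ for $i\le\bar m$. The blocks $Q^TA_iQ$ are unchanged, and every $\tilde A_i$ is still orthogonal to $E$. Inequality (3.10) holds with $(\sum_{i>\bar m}a_i^2)^{1/2}$ in place of $\|a\|$, so Items 1–3 remain true. Since $C-\tilde C=(\mathcal A^*-\tilde{\mathcal A}^*)y_Q+C_{\rm res}$, the bounds (3.6), (3.7) and (3.12) hold with $(\kappa^2+\eta^2)^{1/2}$ in place of $\kappa$.

## 4 Worst Case Instance

When (AP) is solved only approximately, the square-root term in (3.12) cannot be multiplied by any constant smaller than one. To see this, take $n=3$, $m=1$, $t>0$, and

$$
A_1=e_3e_3^T,\qquad C=(te_1+e_2)(te_1+e_2)^T,\qquad D^*=\sqrt3\,e_1e_1^T,\qquad \delta^*=\sqrt3\,t^2.
$$

Problem (P) is feasible, and $(\delta^*,D^*)$ is feasible for (AP) with value within $\sqrt3\,t^2$ of the optimum. With $P=e_1$ and $Q=[e_2\ \ e_3]$ we have $\bar m=m=1$, so (3.3) and (3.4) hold.

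Here $\tilde A_1=A_1$, and $\tilde C=e_2e_2^T$ is the projection of $C$ onto $\mathcal L$. The minimum norm solution in Step 4 has $y_Q=0$. The matrices $A_1$ and $C$ are orthogonal, with norms $1$ and $1+t^2$. Hence $\alpha=\sqrt3\,t^2$ and $\rho=1+t^2$, while $\lambda=\sqrt3$. The two sides of (3.12) are therefore

$$
t\sqrt{2+t^2}\qquad\text{and}\qquad\sqrt2\,t\,(1+t^2),
$$

and their ratio tends to $1$ as $t\downarrow0$.

## 5 Conclusions and future work

We have derived the backward stability theorem of [2] from two estimates. Inequality (3.2) controls the distance from a feasible slack to the computed face, and (3.10) shows that a small rank-one perturbation preserves the subspace intersection.

Like the original theorem, our result concerns a single iteration and does not assert that the nearby problem is feasible. Lemma 3.1 requires a feasible slack, so it cannot simply be applied again to the reduced problem. We leave aside the question of several iterations mentioned in [6].
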